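# Second-Order Behavior of the Minimax Risk in Estimating a Hölder Density at a Point

Claude

*Autonomous unpublished manuscript*

Suppose that on an interval $[-r,r]$ a univariate density $f$ is bounded by $a$ and satisfies a Hölder condition of order $\beta>0$, where $2ar\le1$. The minimax squared error risk for estimating $f(0)$ from $n$ observations is asymptotic to a multiple of $n^{-2\beta/(2\beta+1)}$. The multiple comes from a white noise problem with no known explicit solution. The next term can nevertheless be found. For every $\beta>1$ it is $-a^2/n$. For $\beta\le1$ it is negative and has order $n^{-3\beta/(2\beta+1)}$, up to a power of $\log n$ that is not determined here. The main step is a localization theorem for the white noise problem. Confining the unknown function to $\ell$ bandwidths around 0 changes the minimax risk, over all estimators, by an amount that is exponentially small in a power of $\ell$.

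KEY WORDS: Density estimation; Nonlinear estimator; Second-order minimax; White noise.

## 1. INTRODUCTION

### 1.1 Overview

Brown and Farrell (1990) studied the estimation of a bounded Lipschitz density at a point for finite sample sizes. They tabulated a Cramér–Rao lower bound and the risk of a kernel estimator, and found that both approach their limits slowly. The two limits differ. Their table therefore does not show how the minimax risk $R_n$ itself approaches its limit.

This article treats that question for every order of smoothness $\beta$. Table 1 summarizes the answer, and Theorem 2.1 states it precisely. For all large $n$ the first-order formula overstates $R_n$. When $\beta>1$, the main reason is that a density has known total mass, which is worth $a^2/n$ to the statistician. When $\beta<1$, a larger effect takes over. A difficult prior must keep its densities some distance below the bound $a$, where the sampling variance is smaller. The Lipschitz case lies on the boundary between the two regimes.

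*Table 1. The First Two Terms of $R_n$ Under the Constraints of Section 2.1*

| Smoothness | Order of first term | Second term |
|---|---|---|
| $\beta<1$ | $n^{-2\beta/(2\beta+1)}$ | negative, of order $n^{-3\beta/(2\beta+1)}$ up to logarithms |
| $\beta=1$ | $n^{-2/3}$ | negative, of order $n^{-1}$ up to logarithms |
| $\beta>1$ | $n^{-2\beta/(2\beta+1)}$ | $-a^2/n$ |

### 1.2 Earlier Results

The first-order rate goes back to Farrell (1972). Sacks and Ylvisaker (1981) found optimal kernels, and Sacks and Strawderman (1982) showed in a related problem that nonlinear estimators improve on them. Donoho and Liu (1991) bounded the possible asymptotic improvement by a factor of 1.25. The connection with a rescaled white noise problem is developed there and in Low (1992) and Donoho and Low (1992).

For finite $n$, Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) determined minimax risks for linear functionals up to constant factors. Takatsu and Kuchibhotla (2024) and Young (2026) obtained explicit lower bounds from extensions of the van Trees inequality. A bound that loses a constant factor cannot detect a second term. The Le Cam distance between the density and white noise experiments (Nussbaum 1996) is also too large for this purpose. For Lipschitz densities bounded away from 0 it has order $n^{-1/6}$ (Ray and Schmidt-Hieber 2016), whereas the relative correction sought here is about $n^{-1/3}$.

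Second-order minimax theory exists for regular problems (Levit 1980; Bickel 1981; Golubev and Levit 1996). It proceeds by perturbing a known efficient estimator, and no such estimator is available here. I know of no earlier second-order result for the unrestricted pointwise minimax risk over these Hölder classes.

### 1.3 Compactly Supported Subfamilies

A sharp lower bound requires a small subfamily that is almost as hard as the whole class. In regular problems such a reduction is costly. Restricting a normal mean to $[-L,L]$, at unit variance, lowers the minimax risk by about $\pi^2/L^2$ (Levit 1980; Bickel 1981). A loss of this size in the Lipschitz problem would suggest a relative correction of order $n^{-2/9}$.

Theorem A.1 shows that the loss in the Hölder problem decreases faster than any power. For linear estimators there is a counterpart in the compact support of the extremal function of optimal recovery (Leonov 1997). Theorem A.1 applies to all estimators, and its proof needs no description of a least favorable prior.

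### 1.4 Small Changes in the Noise Level

The proof compares three experiments. They agree on a central interval. On two adjoining strips they provide, respectively, no data, the usual data, and slightly more accurate data.

A linear transformation shows that the third experiment is essentially no harder than a compactly supported subproblem. An analytic continuation shows that the extra accuracy is worth at most a fixed multiple of the worth of the usual data on the strips, apart from a tiny error. Together these facts make the cost of localization shrink by a fixed factor whenever the interval is widened by one strip.

The last step is the hole-filling device of elliptic regularity theory (Widman 1971). Complex analysis was used to compare one-dimensional Gaussian and Poisson mixtures by Teh and Polyanskiy (2023).

## 2. MAIN RESULTS

### 2.1 Constraints

Write $\beta=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$, and put $q=2\beta+1$. Fix positive $a,b,r$ with $2ar\le1$, and let $I=[-r,r]$. The class $\mathcal F$ consists of the probability densities on $\mathbb R$ that have $k$ derivatives on $I$ and satisfy

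$$f(x)\le a,\qquad |f^{(k)}(x)-f^{(k)}(y)|\le b|x-y|^\alpha,\qquad x,y\in I. \tag{2.1}$$

For independent observations $X_1,\dots,X_n$ from $f$, let

$$R_n=\inf_\delta\sup_{f\in\mathcal F}E_f\{\delta(X_1,\dots,X_n)-f(0)\}^2 .$$

Brown and Farrell's class has $\beta=1$ and $r=1/8$.

*White noise with drift $g$ and precision $P$* means $dY=g\,dx+P^{-1/2}dW$. Let $\mathcal H$ be the set of functions on $\mathbb R$ with

$$|g^{(k)}(x)-g^{(k)}(y)|\le|x-y|^\alpha\quad\text{for all }x,y.$$

Let $\mathcal H_\ell$ consist of the members of $\mathcal H$ that vanish outside $[-\ell,\ell]$. Such functions satisfy $|g|\le\ell^\beta$. A function that satisfies the Hölder condition on an interval extends to a member of $\mathcal H$ by means of its Taylor polynomials at the endpoints.

Define three minimax squared error risks for estimating $g(0)$ at precision 1:

- $\rho$, when $g\in\mathcal H$ and the whole line is observed;
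- $U(\ell)$, when $g\in\mathcal H$ and only $[-\ell,\ell]$ is observed;
- $V(\ell)$, when $g\in\mathcal H_\ell$.

Then $U$ is nonincreasing, $V$ is nondecreasing, and $0<V(\ell)\le\rho\le U(\ell)<\infty$. The constant $\rho$ depends only on $\beta$.

### 2.2 The Expansion

The natural bandwidth and error scale are

$$h=\left(\frac a{nb^2}\right)^{1/q},\qquad u=bh^\beta,\qquad\text{so that}\quad nhu^2=a. \tag{2.2}$$

In Section 2, $c$ and $C$ denote positive constants that depend only on $a,b,r,\beta$ and may change from line to line.

**Theorem 2.1.** *Under the constraints of Section 2.1, there is a finite $\nu$, depending only on $\beta$, such that the following hold for all sufficiently large $n$.*

*(a) If $\beta>1$, then*

$$\left|R_n-\rho u^2+\frac{a^2}n\right|\le C\left(u^3+\frac hn\right)(\log n)^\nu .$$

*In particular,*

$$R_n=\rho\,b^{2/q}\left(\frac an\right)^{2\beta/q}-\frac{a^2}n+o\!\left(\frac1n\right).$$

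*(b) If $0<\beta\le1$, then*

$$cu^3\le\rho u^2-R_n\le Cu^3(\log n)^\nu .$$

*Remark 2.1.* For $\beta=1$ the proof gives

$$\frac cn\le\rho\left(\frac{ab}n\right)^{2/3}-R_n\le\frac{C(\log n)^{28/3}}n .$$

This covers every pair $(a,b)$ in Brown and Farrell's table.

By Theorem A.1 there is a $\gamma>0$ such that, with $\ell=(C\log n)^{1/\gamma}$ and $C$ large,

$$\rho-1/n\le V(\ell)\le U(\ell)\le\rho+1/n. \tag{2.3}$$

Fix this $\ell$ for the rest of Section 2, and set

$$\nu=\beta/\gamma,\qquad \tau=2u\ell^\beta/a .$$

Then $\tau\to0$, $\ell h\to0$, and $n\tau^2\ge cn^{1/q}$. Throughout, $n$ is large.

The minimax theorem will be used in the following form. In a dominated experiment, the minimax squared error risk for a real parameter equals the supremum of the Bayes risks of finitely supported priors (Le Cam 1986, chap. 2).

### 2.3 Poisson Processes and White Noise

The next lemma combines the standard innovation formulas for point process and Gaussian observations (Brémaud 1981; Guo, Wu, Shamai, and Verdú 2011).

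**Lemma 2.1.** *Give $\lambda$ a finitely supported prior on the bounded nonnegative measurable functions on a bounded interval $J$. Let $T=T(\lambda)$ be real, and fix $t,v>0$. For $0\le s\le1$, observe a Poisson process with intensity $st\lambda$ and, independently, white noise with drift $\lambda$ and precision $(1-s)t/v$. Let $B(s)$ be the Bayes risk for $T$. Let $\bar\lambda(x)$ be the posterior mean of $\lambda(x)$, and let $\Gamma(x)$ be its posterior covariance with $T$. Then, with $0/0=0$,*

$$B'(s)=-t\,E\int_J\left\{\frac{\Gamma(x)^2}{\bar\lambda(x)}-\frac{\Gamma(x)^2}v\right\}dx. \tag{2.4}$$

*Proof.* Additional data lower the Bayes risk by the expected squared change in the posterior mean of $T$. Condition on the present data, and add a Poisson process with intensity $\Delta\lambda$. A single point in $dx$ occurs with probability $\Delta\bar\lambda(x)\{1+O(\Delta)\}dx$, and it changes the posterior mean by $\Gamma(x)/\bar\lambda(x)+O(\Delta)$. If no point occurs, the change is $O(\Delta)$. Two or more points occur with probability $O(\Delta^2)$. The reduction is therefore $\Delta\int\Gamma^2/\bar\lambda+o(\Delta)$.

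Added white noise of precision $\Delta$ changes the posterior mean by $\Delta^{1/2}\int\Gamma\,dW$, with an error of order $\Delta$ in $L^2$. Its reduction is $\Delta\int\Gamma^2+o(\Delta)$.

Both expansions are uniform over posteriors on the given finite set. Both coefficients are bounded continuous functions of the posterior, which is continuous in probability as a function of the two amounts of data. Hence the Bayes risk is continuously differentiable in those amounts, and the chain rule gives (2.4). ∎

Thus the Poisson risk $B(1)$ is at least the white noise risk $B(0)$ if every $\lambda\ge v$. It is at most $B(0)$ if every $\lambda\le v$.

### 2.4 The Lower Bound

For $g\in\mathcal H_\ell$ define

$$\lambda_g(x)=\begin{cases}(1-\tau)\{a+ug(x/h)\},&x\in I,\\ 1-2ar(1-\tau),&r<x\le r+1,\\ 0,&\text{otherwise.}\end{cases}$$

Its integral $S$ satisfies $|S-1|\le a\ell h\tau\le\tau/2$. Since $u|g|\le a\tau/2$ and $(1-\tau)(1+\tau/2)\le S$, the density $f=\lambda_g/S$ belongs to $\mathcal F$.

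Observe a Poisson process with intensity $t\lambda_g$, where $t=n(1+3\tau)$. Let $R^*$ be the minimax risk for $\lambda_g(0)$ over this family. Only the points in $[-\ell h,\ell h]$ are informative, and on that interval $\lambda_g\ge v=a(1-\tau)^2$. After rescaling by (2.2), the white noise experiment of Lemma 2.1 has drift $g$ and precision $1+3\tau$. Restricting $g$ to $(1+3\tau)^{-1/2}\mathcal H_\ell$ gives

$$R^*\ge\frac{(1-\tau)^2}{1+3\tau}\,u^2V(\ell). \tag{2.5}$$

Represent the process as $X_1,\dots,X_M$. Here $M$ is Poisson with mean $tS$ and is independent of an infinite sample from $f$. Since $tS\ge n(1+2\tau)$, we have $P(M<n)=O(n^{-2})$.

Let $\delta=\delta(X_1,\dots,X_n)$ take values in $[0,a]$ and have maximum risk at most $R_n+n^{-2}$. Independence gives

$$E\left\{\frac Mt\delta-Sf(0)\right\}^2=\frac StE\delta^2+S^2E\{\delta-f(0)\}^2 .$$

Estimate $\lambda_g(0)$ by $M\delta/t$ when $M\ge n$, and by 0 otherwise. This shows that

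$$R^*\le a^2/n+(1+\tau)^2R_n+O(n^{-2}).$$

Together with (2.3) and (2.5), this yields, for every $\beta>0$,

$$R_n\ge\rho u^2-a^2/n-Cu^2\tau. \tag{2.6}$$

When $\beta\le1$, $a^2/n=ahu^2\le Cu^3$. So (2.6) gives the required lower bound on $R_n$ in both parts of Theorem 2.1.

### 2.5 The Upper Bound When $\beta>1$

Now put $t=n(1-\tau)$, $H=2\ell h$, and $J=[-H,H]$. The first step is to estimate $\lambda(0)$ from a Poisson process with intensity $t\lambda$, where $\lambda$ is any nonnegative function satisfying (2.1). Because $\beta>1$, the interpolation inequality for derivatives gives $|\lambda'|\le C$ on $I$.

Let $\hat\lambda$ be the number of points in $(H,2H]$, divided by $tH$. The quantity $nH^3$ grows at least as a power of $n$. By Bernstein's inequality, there is a constant $C_1$ such that

$$\sup_{x\in J}|\hat\lambda-\lambda(x)|\le C_1H$$

with probability $1-O(n^{-2})$. On this event $\hat a=\min(a,\hat\lambda+C_1H)$ satisfies

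$$\sup_J\lambda\le\hat a\le\lambda(0)+2C_1H .$$

The points in $J$ are independent of $\hat a$, which takes countably many values. Given $\hat a$, apply to those points an estimator with values in $[0,a]$ that is within $n^{-2}$ of minimax for the Hölder intensities on $J$ bounded by $\hat a$.

Use Lemma 2.1 with $v=\hat a$. The corresponding bandwidth $\{\hat a/(tb^2)\}^{1/q}$ is at most $2h$, so $J$ extends at least $\ell$ bandwidths to each side of 0. By (2.3), the conditional risk on the event above is at most

$$\rho u^2(\hat a/a)^{2\beta/q}+Cu^2\tau .$$

The function $x\mapsto\rho u^2(x/a)^{2\beta/q}-x^2/n$ is increasing on $[0,a]$, since $nu^2\to\infty$. The resulting estimator $\delta$ therefore satisfies

$$E\{\delta-\lambda(0)\}^2\le\rho u^2-\frac{a^2}n+\frac{\lambda(0)^2}n+C\left(u^2\tau+\frac Hn\right). \tag{2.7}$$

Next, fix a finitely supported prior on $\mathcal F$, and let $B_n$ be its Bayes risk for $n$ observations. Independently of $f$, draw $s$ from the squared cosine density on $[1-\tau,1]$. This density has Fisher information $4\pi^2/\tau^2$. Observe a Poisson process on $\mathbb R$ with intensity $t\lambda$, where $\lambda=sf$, and let $M$ be its total count.

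The count is independent of $f$, and $s$ and $f$ are independent given the data $\mathcal D$. Hence

$$\operatorname{var}\{sf(0)\mid\mathcal D\}=\operatorname{var}(s\mid M)\,E\{f(0)^2\mid\mathcal D\}+\{E(s\mid M)\}^2\operatorname{var}\{f(0)\mid\mathcal D\}.$$

The Fisher information in $M$ about $s$ is $t/s\le n$. The van Trees inequality (Gill and Levit 1995) gives

$$E\operatorname{var}(s\mid M)\ge\frac1{n+4\pi^2\tau^{-2}}\ge\frac1n-\frac C{(n\tau)^2}.$$

So the Bayes risk for $\lambda(0)$ is at least

$$\frac{Ef(0)^2}n-\frac C{(n\tau)^2}+(1-\tau)^2P(M\le n)\,B_n .$$

Compare this with the average of (2.7). Since $\lambda(0)\le f(0)$, $P(M>n)=O(n^{-2})$, and $(n\tau)^{-2}\le Ch/n$, it follows that

$$B_n\le\rho u^2-a^2/n+C(u^2\tau+H/n).$$

The minimax theorem and (2.6) now give the inequality in (a). Its right side is $o(1/n)$ because $nu^3$ has order $n^{(1-\beta)/q}$. ∎

### 2.6 The Upper Bound When $\beta\le1$

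Fix a finitely supported prior on $\mathcal F$, with Bayes risk $B_n$. Apply Lemma 2.1 with

$$\lambda=f,\quad T=f(0),\quad J=[-2\ell h,2\ell h],\quad v=a,\quad t=n-n^{1/2}\log n .$$

A Poisson variable with mean $t$ exceeds $n$ with probability $O(n^{-2})$. Also $n^{-1/2}\log n=o(u)$. By (2.3), uniformly in the prior,

$$B_n\le B(1)+o(u^3),\qquad B(0)\le\rho u^2+o(u^3). \tag{2.8}$$

The function $B$ is nonincreasing. We may assume that $B(1)\ge\rho u^2/2$, since otherwise the desired bound on $B_n$ is immediate.

Write $f(hx)=a+ug(x)$, so that $g\le0$ on $J/h$. Let $\bar g(x)$ be the posterior mean of $g(x)$, and let $\Gamma_0(x)$ be its posterior covariance with $g(0)$. By (2.2) and (2.4),

$$-B'(s)\ge cu^3E\int_{-1}^1\Gamma_0(x)^2|\bar g(x)|\,dx. \tag{2.9}$$

Take $s\le1/2$, and let $m_j$ be the $j$th absolute central moment of $g(0)$ under the posterior. The rescaled white noise has precision at least $1/3$. Its average over $[-1,1]$ estimates $g(0)$ with an error whose fourth moment is bounded. Consequently

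$$Em_2^2\le Em_4\le C,\qquad\text{while}\qquad Em_2\ge\rho/2 .$$

By the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $m_2\ge\rho/4$ and $m_4\le C$. On that event Hölder's inequality gives $m_1\ge m_2^{3/2}m_4^{-1/2}\ge c$.

Because $g(0)\le0$, we have $m_1\le2|\bar g(0)|$. Because $|g(x)-g(0)|\le|x|^\beta$,

$$|\bar g(x)|\ge m_1/2-|x|^\beta,\qquad \Gamma_0(x)\ge m_2-m_2^{1/2}|x|^\beta .$$

On the event just described, both quantities are therefore bounded below on a fixed neighborhood of 0. Integrating (2.9) over $0\le s\le1/2$ gives $B(1)\le B(0)-cu^3$. Now (2.8) and the minimax theorem give $R_n\le\rho u^2-cu^3$. This completes the proof of Theorem 2.1. ∎

### 2.7 Limitations

The constant $\rho$ is not evaluated, and the estimators are obtained from the minimax theorem rather than given explicitly. For $\beta\le1$ the proof determines the sign and the power of $n$ in the second term. It does not decide whether a logarithmic factor is present. The constants are far too crude for numerical use at small $n$.

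## APPENDIX: A LOCALIZATION INEQUALITY

In this appendix, $c$ and $C$ depend only on $\beta$. Put

$$p=\lceil 9+3q/\alpha\rceil,\qquad \gamma=q/(2p-8).$$

**Theorem A.1.** *For every $\beta>0$ and all $\ell\ge1$,*

$$e^{-C\ell^q}\le\rho-V(\ell)\le U(\ell)-V(\ell)\le Ce^{-c\ell^\gamma}.$$

Three lemmas precede the proof. The first concerns an arbitrary Gaussian shift experiment.

**Lemma A.1.** *Let $(T,\theta,\mathcal S)$ be random. Suppose that $|T|\le1$ and that $\theta$ lies in a separable Hilbert space with $\|\theta\|\le R$, where $R\ge1$. Let $W$ be independent standard white noise on that space. Write $B(t)$ for the Bayes risk for $T$ given $\mathcal S$ and $Y_t=t\theta+W$. If $N\ge8$ is an integer and $1\le\kappa\le1+(8RN^{5/2})^{-1}$, then*

$$55B(1)\le54B(0)+B(\kappa)+77e^{-N}.$$

*Proof.* Put $Z=T-E(T\mid\mathcal S)$ and

$$D(t)=B(0)-B(t)=E\{E(Z\mid\mathcal S,Y_t)\}^2 .$$

The function $D$ is nondecreasing on $[0,\infty)$. Choose $\psi$ with $|\psi|\le2$ and $\psi(\mathcal S,Y_\kappa)=E(Z\mid\mathcal S,Y_\kappa)$. For complex $s$ let

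$$\Lambda_s=\exp\{sW(\theta)-s^2\|\theta\|^2/2\},\qquad F(s)=E\{Z\psi(\mathcal S,Y_\kappa)\Lambda_s\}.$$

Then $F$ is entire, $F(0)=D(\kappa)$, and $|F(s)|\le4\exp\{R^2(\operatorname{Im}s)^2/2\}$. For real $s$, a change of measure gives $F(s)=E\{Z\psi(\mathcal S,Y_{\kappa+s})\}$.

Put $s_0=1/(R\sqrt N)$, and let $s$ be real with $|s|\le s_0$. Under the changed measure, $\log\Lambda_s$ is conditionally normal, with variance at most $1/N$ and mean equal to half its variance. It exceeds 2 with probability at most $e^{-N}$. Hence

$$E\psi(\mathcal S,Y_{\kappa+s})^2\le e^2D(\kappa)+4e^{-N}.$$

Let $\eta=\kappa-1$. For $-s_0\le s\le-\eta$ we have $0\le\kappa+s\le1$, so the Cauchy–Schwarz inequality gives

$$|F(s)|\le K_0:=\left[D(1)\{e^2D(\kappa)+4e^{-N}\}\right]^{1/2}.$$

On the circle $|s|=1/R$ we have $|F|\le7$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $N-1$ is within $14N^{-N/2}\le14e^{-N}$ of $F$ on $|s|\le s_0$.

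By the extremal property of Chebyshev polynomials, a polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ has modulus at most $\exp(N\sqrt{2x})$ at $1+x$, for $x\ge0$. Apply this to the interval $[-s_0,-\eta]$ and the point 0, for which $x=2\eta/(s_0-\eta)\le1/(2N^2)$. The result is

$$D(\kappa)\le e(K_0+14e^{-N})\le\tfrac12\{e^4D(1)+D(\kappa)+4e^{-2-N}\}+14e^{1-N}.$$

Thus $D(\kappa)\le55D(1)+77e^{-N}$, which is the assertion. ∎

The second lemma measures how much a function may be altered when it satisfies the Hölder condition with room to spare.

**Lemma A.2.** *Let $0\le\chi\le1$, with $\chi=1$ outside $[-z,z]$. Suppose that*

$$|g^{(k)}(y)-g^{(k)}(x)|\le\left\{\int_x^y(1-\chi)\right\}^\alpha,\qquad x<y. \tag{A.1}$$

*Let $P\in C^{k+1}$. Suppose that $P^{(k+1)}$ vanishes outside $[-z,z]$ and that $|P^{(k+1)}|\le\alpha(2z)^{\alpha-1}\chi$. Then $g-P\in\mathcal H$.*

*Proof.* Both $k$th derivatives are constant on each side of $[-z,z]$, so it suffices to take $x<y$ in that interval. By concavity, the right side of (A.1) is at most

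$$(y-x)^\alpha-\alpha(2z)^{\alpha-1}\int_x^y\chi .$$

The subtracted term bounds $|P^{(k)}(y)-P^{(k)}(x)|$. ∎

For a large integer $N$, define

$$L=N^{1/\gamma},\qquad w=\frac L{4N},\qquad v=\frac wN,\qquad m=LN^{-3/\alpha}.$$

Then

$$L^{q/2}=N^{p-4},\qquad m\le v,\qquad \frac{m^\alpha}v=\frac{4L^{\alpha-1}}N,\qquad m^q\ge N^{p+1}. \tag{A.2}$$

Rare events will be discarded as follows. Let $\hat P$ be the least squares polynomial of degree $k$ fitted to the data on $[-1,1]$. Its coefficients estimate the Taylor coefficients of $g$ at 0, with bounded bias and Gaussian errors of fixed covariance. Let $E_0$ be the event that all the estimation errors are at most $C_0\sqrt N$ in absolute value. Choose $C_0$ so that $P_g(E_0^c)\le e^{-2N}$ for all $g\in\mathcal H$.

Given an estimator $\delta$, let $\bar\delta$ be its projection onto the interval with endpoints $\hat P(0)\pm C_0\sqrt N$. On $E_0$ the projection does not increase the error, and in all cases $E_g\{\bar\delta-g(0)\}^4\le CN^2$. So for any event $E_1$ with $P_g(E_1^c)\le e^{-2N}$,

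$$E_g\{\bar\delta-g(0)\}^2\le E_g[\{\delta-g(0)\}^2;E_1]+CNe^{-N}. \tag{A.3}$$

**Lemma A.3.** *There are constants $A$ and $C_2$ such that the following holds for all large $N$ and all $\ell\in[L/2,L-2w]$. Let $\kappa=1+C_2N^{-p}$. Observe $g\in\mathcal H$ with precision 1 on $[-\ell,\ell]$ and with precision $\kappa^2$ on*

$$\Omega=\{x:\ell<|x|\le\ell+2w\}.$$

*Then the minimax risk for $g(0)$ is at most $V(2AL)+CNe^{-N}$.*

*Proof.* Two standard randomizations are used. White noise can be split into independent copies whose precisions add up to the original one. Also, if $\mathcal B$ is a bounded linear operator, then white noise with drift $g$ and precision at least $\|\mathcal B\|^2$ can be converted into white noise with drift $\mathcal Bg$ and precision 1.

*Step 1: A preliminary estimate.* Split off precision $N^{-p}$ on $\Omega$. Smooth this copy at bandwidth $m$, using an infinitely differentiable kernel that is compactly supported in $(0,1)$ and reproduces polynomials of degree $k$. Use the reflected kernel for negative $x$. This defines a smooth function $\hat g$ on $\ell\le|x|\le\ell+w$.

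For $j\le k$, the bias of $\hat g^{(j)}$ is at most $Cm^{\beta-j}$. Its random part is $N^{p/2}m^{-j-1/2}$ times a fixed smooth stationary Gaussian process evaluated at $x/m$. By (A.2), this factor is at most $m^{\beta-j}/\sqrt N$. Apply the Gaussian tail bound for the supremum on each of $O(N^{3/\alpha})$ intervals of length $m$. It gives an event $E_1$, with $P_g(E_1^c)\le e^{-2N}$, on which $\varepsilon=g-\hat g$ satisfies

$$|\varepsilon^{(j)}(x)|\le Cm^{\beta-j},\qquad \ell\le|x|\le\ell+w,\quad 0\le j\le k. \tag{A.4}$$

*Step 2: Averaged Taylor continuations.* Fix a nondecreasing function $\Phi$ that is smooth on $(0,\infty)$, equals 0 on $(-\infty,0]$, equals $t^p$ on $[0,1/2]$, and equals 1 on $[1,\infty)$. Put

$$\chi(x)=\Phi\!\left(\frac{|x|-\ell}w\right),\qquad \zeta(x)=\Phi\!\left(\frac{|x|-\ell-v}v\right).$$

Define $Kg=0$ on $[-\ell,\ell]$ and

$$Kg(x)=\int_\ell^x\sum_{j=0}^k\frac{g^{(j)}(t)(x-t)^j}{j!}\,\chi'(t)\,dt,\qquad x>\ell, \tag{A.5}$$

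with the reflected definition for $x<-\ell$. The function $Kg$ depends only on the values of $g$ for $\ell\le|x|\le\ell+w$. On each of the two half-lines $|x|\ge\ell+w$ it is a polynomial of degree at most $k$.

Let $g_t$ agree with $g$ on $[-t,t]$, and continue it by the Taylor polynomials of degree $k$ at $\pm t$. Then

$$(1-\chi)g+Kg=\int_\ell^{\ell+w}g_t\,\chi'(t)\,dt .$$

The increment of $g_t^{(k)}$ over $[x,y]$ is at most the length of $[x,y]\cap[-t,t]$ raised to the power $\alpha$. By Jensen's inequality, $(1-\chi)g+Kg$ satisfies (A.1).

For smooth $g$, this average has $(k+1)$st derivative $(1-\chi)g^{(k+1)}$. Leibniz's rule therefore gives

$$(Kg)^{(k+1)}=\sum_{j=1}^{k+1}\binom{k+1}j\chi^{(j)}g^{(k+1-j)}. \tag{A.6}$$

By approximation, (A.6) holds for every $g\in C^k$.

*Step 3: Substitution of the preliminary estimate.* Work on $E_1$, and write $\sigma=|x|-\ell$. For $v\le\sigma\le w$ and $1\le j\le k+1$, we have $|\chi^{(j)}|\le C\chi v^{-j}$. Since $m\le v$, (A.4) and (A.6) give

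$$|(K\varepsilon)^{(k+1)}|\le C\chi\,m^\alpha/v .$$

For $0\le\sigma\le2v$ we have $|\chi^{(j)}|\le CN^{-p}v^{-j}$. Repeated integration of (A.6) from $\sigma=0$ then gives, on that range,

$$|(K\varepsilon)^{(i)}|\le CN^{-p}m^\alpha v^{k-i},\qquad 0\le i\le k+1 .$$

The function $\zeta$ vanishes for $\sigma\le v$. Its derivatives satisfy $|\zeta^{(j)}|\le Cv^{-j}$ and are supported on $v\le\sigma\le2v$, where $\chi\ge N^{-p}$. Combining these bounds with (A.2),

$$|(\zeta K\varepsilon)^{(k+1)}|\le C\chi\,m^\alpha/v\le CN^{-1}L^{\alpha-1}\chi .$$

This derivative vanishes for $|x|\ge\ell+w$. For large $N$, Lemma A.2 with $z=L$ shows that

$$\tilde g=(1-\chi)g+Kg-\zeta K\varepsilon\in\mathcal H .$$

This function can be written as

$$\tilde g=\mathcal Bg+\zeta K\hat g,\qquad\text{where}\quad \mathcal Bg=(1-\chi)g+(1-\zeta)Kg .$$

It equals $g$ on $[-\ell,\ell]$. To the right and left of $[-L,L]$ it equals polynomials $Q_+$ and $Q_-$ that are determined by $\hat g$.

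*Step 4: Compact support.* The function $\tilde g-Q_+$ belongs to $\mathcal H$, vanishes on $[L,\infty)$, and equals $Q=Q_--Q_+$ on $(-\infty,-L]$. Hence $|Q^{(j)}(-L)|\le CL^{\beta-j}$ for $j\le k$.

For $A\ge1$ put $\xi(x)=\Phi\{(-x-AL)/(AL)\}$. The $(k+1)$st derivative of $\xi Q$ is supported in $[-2AL,-AL]$ and is bounded by $CL^{\alpha-1}/A$, with $C$ independent of $A$. Fix $A$ so large that $C/A\le\alpha(4A)^{\alpha-1}$. Apply Lemma A.2 again, with $z=2AL$ and with the indicator of $\{|x|>L\}$ in place of $\chi$. It shows that, on $E_1$,

$$g^*=\tilde g-Q_+-\xi Q\in\mathcal H_{2AL}.$$

Moreover $g^*=\mathcal Bg+\Psi$, where $\Psi=\zeta K\hat g-Q_+-\xi Q$ is determined by $\hat g$. In particular, $g^*(0)=g(0)+\Psi(0)$.

*Step 5: The precision required.* Integrate by parts in (A.5). All boundary terms vanish, so for $x>\ell$ the operator $K$ has the integral kernel

$$\sum_{j=0}^k\frac{(-1)^j}{j!}\frac{\partial^j}{\partial t^j}\{(x-t)^j\chi'(t)\},\qquad \ell\le t\le x .$$

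For $x\le\ell+2v$ this kernel is bounded by $CN^{-p}/v$. Thus $(1-\zeta)K$ has norm at most $CN^{-p}$ on $L^2(\Omega)$. The operator $\mathcal B$ is the identity on $L^2[-\ell,\ell]$, and it maps $L^2(\Omega)$ into itself with norm at most $1+CN^{-p}$.

Choose $C_2$ so that $\kappa^2\ge N^{-p}+(1+CN^{-p})^2$. The data left after Step 1 are independent of $\hat g$. Given $\hat g$, they can be converted into white noise $Y^*$ with drift $\mathcal Bg+\Psi$ and precision 1.

Let $\delta_0$ be within $e^{-N}$ of minimax over $\mathcal H_{2AL}$. On $E_1$, the estimator $\delta_0(Y^*)-\Psi(0)$ has conditional risk at most $V(2AL)+e^{-N}$. An application of (A.3) finishes the proof. ∎

*Proof of Theorem A.1.* Take $\ell$, $\Omega$, and $\kappa$ as in Lemma A.3, and give $g$ a finitely supported prior on $\mathcal H$. Let $\mathcal S$ be the data on $[-\ell,\ell]$. Put

$$T=\frac{g(0)-\hat P(0)}{C_0\sqrt N},\qquad \theta=(g-\hat P)1_\Omega .$$

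On $E_0$ we have $|T|\le1$ and

$$\|\theta\|_2\le R:=C\sqrt N\,L^{q/2}=CN^{p-7/2}.$$

Conditioning on $E_0$ does not affect the noise on $\Omega$. Since $8(\kappa-1)RN^{5/2}\le C/N$, Lemma A.1 applies under the conditional distribution when $N$ is large.

Multiply its conclusion by $C_0^2N\,P(E_0)$. After this multiplication:

- $B(0)$ is at most $U(\ell)$;
- $B(\kappa)$ is at most the minimax risk in Lemma A.3;
- by (A.3), $B(1)$ is at least the unconditional Bayes risk for the interval $[-\ell-2w,\ell+2w]$, less $CNe^{-N}$.

Taking the supremum over priors gives

$$U(\ell+2w)-V(2AL)\le\tfrac{54}{55}\{U(\ell)-V(2AL)\}+CNe^{-N}. \tag{A.7}$$

Start at $\ell=L/2$ and apply (A.7) $N$ times. Since $U(L/2)\le U(1)<\infty$,

$$U(L)-V(2AL)\le Ce^{-cN}.$$

For an arbitrary large $\ell$, choose the largest $N$ with $2AN^{1/\gamma}\le\ell$. The monotonicity of $U$ and $V$ gives the upper bound of the theorem. Enlarging $C$ covers all $\ell\ge1$.

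For the lower bound, let $\delta$ have maximum risk at most $\rho+\epsilon$ over $\mathcal H$, where $0<\epsilon\le1$. A dilated smooth bump provides $g_1\in\mathcal H$ with

$$g_1(0)=\ell^\beta+1+\sqrt{2(\rho+1)},\qquad \|g_1\|_2^2\le C\ell^q .$$

Chebyshev's inequality gives $P_{g_1}(\delta>\ell^\beta+1)\ge1/2$. For $g\in\mathcal H_\ell$, the Cauchy–Schwarz inequality applied to the likelihood ratio then gives

$$P_g(\delta>\ell^\beta+1)\ge\tfrac14\exp(-\|g_1-g\|_2^2)\ge e^{-C\ell^q}.$$

Because $g(0)\le\ell^\beta$, replacing $\delta$ by $\min(\delta,\ell^\beta)$ never increases the loss, and on this event it lowers the loss by at least 1. Hence $V(\ell)\le\rho+\epsilon-e^{-C\ell^q}$. Let $\epsilon\to0$. ∎
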